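# A Critical Angle for the Approximation of Dissipative Fractional Order Systems by Systems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomoyunov approximated a system with the Caputo derivative of an order $\alpha\in(0,1)$ by a first order system with delays, built from Grünwald–Letnikov differences with a step $h$. We determine when this approximation converges uniformly in the Lipschitz constant and the dimension. We consider autonomous nonlinear $C^1$ right-hand sides of norm at most one at the initial point, whose negative Jacobians are bounded and have numerical range in a sector of half-angle $\theta\le\pi/2$. On a finite interval, the convergence is uniform if and only if $\theta\le\alpha\pi/2$. Below this angle, the error is $O(h^\alpha)$ on the whole half-line. Above it, the worst-case error is at least exponential in $1/h$. With $N$ equidistant delays and the best scalar weights, the worst-case error on $[0,1]$ has the exact order $N^{-\alpha}$ for $\theta<\alpha\pi/2$, $(\ln N)^{-\alpha}$ for $\alpha\pi/2<\theta<\pi/2$, and $1$ for $\theta=\pi/2$. For $\alpha>1/2$, $\theta<\alpha\pi/2$ and a bounded controlled term satisfying the usual conditions, the mutual aiming procedure is also uniform in the Lipschitz constant of the dissipative term.

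**Keywords:** Caputo derivative, delay approximation, stiff system, numerical range, lower bound, mutual aiming.

## 1 Introduction

We study the Cauchy problem
$$({}^CD^\alpha x)(t)=f(x(t)),\qquad x(0)=x_0,\tag{1}$$
where $\alpha\in(0,1)$; see [1, 2] for the background. Gomoyunov [3] proposed to replace it by the equation of retarded type
$$\dot y(t)=f(z(t)),\qquad z(t)=x_0+h^{\alpha-1}\sum_{j=0}^{[t/h]}(-1)^j\binom{1-\alpha}{j}y(t-jh),\qquad y(0)=0.\tag{2}$$
He proved that $z\to x$ as $h\to0$, also for time-dependent $f$, and extended this result to conflict-controlled systems by a mutual aiming procedure. In [4], he used the construction to show that fractional differential games have a value.

In these results, the step needed for a given accuracy depends on the Lipschitz constant of $f$. The proof in [3] rests on a quadratic Lyapunov function, which suggests that this dependence might be removed when $f$ is dissipative. This matters for stiff systems, such as spatial discretizations of subdiffusion equations. We determine how far it can be done.

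The first part of the paper concerns the class $\mathcal F_\theta$ of maps $f$ for which $-f'(x)$ has numerical range in the sector $|\arg\lambda|\le\theta$. We normalize the data by $\|f(x_0)\|\le1$. On a finite interval, approximation (2) converges uniformly over $\mathcal F_\theta$ exactly when $\theta\le\alpha\pi/2$ (Theorems 1 and 2). Other weights cannot restore a power rate beyond this angle. If $h=1/N$ and the scalar weights in (2) are chosen optimally for the class, the worst-case error on $[0,1]$ is
$$\mathcal E_N(\theta)\asymp\begin{cases}N^{-\alpha},&0\le\theta<\alpha\pi/2,\\ (\ln N)^{-\alpha},&\alpha\pi/2<\theta<\pi/2,\\ 1,&\theta=\pi/2\end{cases}\tag{3}$$
(Theorem 3). Thus, past the critical angle, the number of equidistant delays needed for an accuracy $\varepsilon$ changes from $\Theta(\varepsilon^{-1/\alpha})$ to $\exp\Theta(\varepsilon^{-1/\alpha})$.

The second part carries the positive result over to the mutual aiming procedure of [3], for $\alpha>1/2$, $\theta<\alpha\pi/2$ and a bounded controlled term (Theorem 4).

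Error bounds independent of stiffness are classical for ordinary differential equations [5]. For fractional equations, the closest results we know concern fully discrete methods: the linear stability theory of Lubich [6] and the analysis of convex gradient flows in [7, 8]. They do not apply to (2), where time remains continuous. Indeed, the barrier arises because the differences in (2) cannot distinguish the frequencies $\omega$ and $\omega+2\pi/h$, while the derivative can. Destabilization of high frequencies by small delays is known from boundary control [9].

Our upper bounds use the multiplier method of absolute stability theory [10]; see [11] for phase conditions on nonlinear systems. They also use harmonic extension, as in [12], and comparison of solutions at two different times, as in [13].

Section 2 contains the notation and an inequality for sectorial maps. Section 3 estimates the exact solutions. Convergence is proved in Sect. 4 and divergence in Sect. 5. Section 6 establishes (3), Sect. 7 treats mutual aiming, and Sect. 8 lists what remains open.

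## 2 Preliminaries

### 2.1 Notations

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\alpha$ and $\theta$. We write $A\asymp B$ if $cB\le A\le CB$. Norms of vectors are Euclidean, and complex powers are principal.

The Laplace transform of a function or measure $\varphi$ on $[0,\infty)$ is $\hat\varphi(s)$, where $s=\sigma+i\omega$ and $\sigma>0$. Integrals in $d\omega$ are over $\mathbb R$ with $\sigma$ fixed. We put
$$m=m(s)=\min\{1,|s|\}.$$

For functions with $e^{-\sigma t}\varphi\in L^2(0,\infty)$, we use Parseval's identity and, if $\varphi$ is continuous, the inversion bound
$$\|\varphi(t)\|\le e^{\sigma t}\int\|\hat\varphi\|\,d\omega.\tag{4}$$
By the Paley–Wiener theorem, the transforms of the functions with $e^{-\sigma t}\varphi\in L^2(0,\infty)$ form the Hardy space $H^2(\operatorname{Re}s>\sigma)$. In particular, multiplication of transforms by a bounded holomorphic function is causal: the output on $[0,T]$ depends only on the input on $[0,T]$.

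### 2.2 Fractional Order Integral and Derivative

As usual,
$$(I^\alpha\varphi)(t)=\frac1{\Gamma(\alpha)}\int_0^t\frac{\varphi(\tau)\,d\tau}{(t-\tau)^{1-\alpha}},\qquad {}^CD^\alpha x=\frac d{dt}I^{1-\alpha}\big(x-x(0)\big).$$
For a Lipschitz function $w$ and $b\in(0,1)$, we have ${}^CD^bw=I^{1-b}\dot w$. Integration by parts gives Marchaud's formula
$$\Gamma(1-b)({}^CD^bw)(t)=\frac{w(t)-w(0)}{t^b}+b\int_0^t\frac{w(t)-w(\tau)}{(t-\tau)^{1+b}}\,d\tau.\tag{5}$$
We also use the Lyapunov inequality of [14] in its integrated form: if $e=I^\alpha\varphi$ with $\varphi\in L^\infty(0,T)$, then
$$\|e(t)\|^2\le2\big(I^\alpha\langle e,\varphi\rangle\big)(t),\qquad t\in[0,T].\tag{6}$$

### 2.3 Sectorial Right-Hand Sides

For $\theta\in[0,\pi/2]$, let $S_\theta=\{re^{i\gamma}:r\ge0,\ |\gamma|\le\theta\}$.

**Definition 1.** The class $\mathcal F_\theta$ consists of all $f\in C^1(\mathbb R^n,\mathbb R^n)$, $n\in\mathbb N$, such that $f'$ is bounded and
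$$-\xi^*f'(x)\xi\in S_\theta,\qquad x\in\mathbb R^n,\quad \xi\in\mathbb C^n.$$

Neither $n$ nor the bound on $f'$ is fixed. Writing $\xi=\xi_1+i\xi_2$ and $A=f'(x)$, we obtain
$$\sin\theta\,\big(\langle A\xi_1,\xi_1\rangle+\langle A\xi_2,\xi_2\rangle\big)+\cos\theta\,\big(\langle A\xi_1,\xi_2\rangle-\langle A\xi_2,\xi_1\rangle\big)\le0.\tag{7}$$
Every $f\in\mathcal F_\theta$ is dissipative:
$$\langle x-x',f(x)-f(x')\rangle\le0,\qquad x,x'\in\mathbb R^n.\tag{8}$$
Among $C^1$ maps with bounded Jacobian, $\mathcal F_0$ consists of the negative gradients of convex functions, and $\mathcal F_{\pi/2}$ consists of all dissipative maps. The map $x\mapsto-\lambda x$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal F_\theta$ if and only if $\lambda\in S_\theta$.

For $\theta\in(0,\pi/2)$, put $b=\theta/\pi$ and $a=1-b$, so that $b<1/2<a$. For $\gamma\in\{a,b\}$ and a parameter $\kappa>0$, define the kernel $q_\gamma$, with its transform, by
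$$q_\gamma(t)=\frac1{\Gamma(1-\gamma)}\Big(\frac{\kappa}{e^{\kappa t}-1}\Big)^{\gamma},\qquad \hat q_\gamma(s)=\kappa^{\gamma-1}\frac{\Gamma(\gamma+s/\kappa)}{\Gamma(1+s/\kappa)}.\tag{9}$$
The second formula is a beta integral. For $\kappa=0$, put $q_\gamma(t)=t^{-\gamma}/\Gamma(1-\gamma)$, so that $\hat q_\gamma=s^{\gamma-1}$. In both cases, by Stirling's formula, $|\hat q_\gamma(s)|\asymp(\kappa+|s|)^{\gamma-1}$.

**Lemma 1.** *Let $\theta\in(0,\pi/2)$ and $f\in\mathcal F_\theta$. Let $z:[0,T]\to\mathbb R^n$ be Lipschitz, and let $w=f(z)$. Then, for all $\kappa\ge0$ and $\sigma\ge0$,*
$$\int_0^Te^{-2\sigma t}\big\langle(q_a*\dot z)(t),(q_b*\dot w)(t)\big\rangle\,dt\le0.$$

*Proof.* First let $\kappa=\sigma=0$ and put $\varphi={}^CD^az$, so that $z=z(0)+I^a\varphi$. We have to show that
$$\int_0^T\langle\varphi,{}^CD^bw\rangle\,dt\le0.$$
We may assume that $\varphi\in C_c^\infty(0,T)$. Indeed, approximate $\varphi$ almost everywhere by uniformly bounded functions of this class. The corresponding functions $w$ converge pointwise and are uniformly Hölder with the exponent $a>b$. By (5), their derivatives of order $b$ converge pointwise and boundedly.

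For $\zeta=t+ir$ with $r>0$, define real vector functions $U$ and $V$ by
$$F(\zeta)=\frac1{\Gamma(a)}\int_0^T(\tau-\zeta)^{-b}\varphi(\tau)\,d\tau=e^{i\theta}U(\zeta)+V(\zeta).$$
The function $F$ is holomorphic and smooth up to the real axis. At infinity, $F=O(|\zeta|^{-b})$ and $F'=O(|\zeta|^{-1-b})$. Since $\pi b=\theta$, the boundary values are
$$U(t)=\frac1{\Gamma(a)}\int_{\tau<t}\frac{\varphi(\tau)\,d\tau}{(t-\tau)^b},\qquad V(t)=\frac1{\Gamma(a)}\int_{\tau>t}\frac{\varphi(\tau)\,d\tau}{(\tau-t)^b}.$$

Let $G=f(z(0)+U)$. On the real axis, $G$ is constant for $t\le0$, $G=w$ on $[0,T]$, and $V=0$ for $t\ge T$. Apply Green's formula to $\langle V,dG\rangle$ on the upper half-disc of radius $R$. The arc contributes $O(R^{-2b})$. Together with Fubini's theorem, this gives
$$\int_0^T\langle\varphi,{}^CD^bw\rangle\,dt=\int_0^T\langle V,\dot w\rangle\,dt=\iint_{r>0}\big(\langle V_t,G_r\rangle-\langle V_r,G_t\rangle\big)\,dt\,dr.$$
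The Cauchy–Riemann equations read
$$V_t=\sin\theta\,U_r-\cos\theta\,U_t,\qquad V_r=-\sin\theta\,U_t-\cos\theta\,U_r.$$
Hence the last integrand is the left-hand side of (7) with $A=f'(z(0)+U)$, $\xi_1=U_t$ and $\xi_2=U_r$. It is therefore non-positive.

For $\kappa>0$ and $\sigma=0$, apply the case just proved in the new time $\tau(t)=(1-e^{-\kappa t})/\kappa$. We have
$$\tau(t)-\tau(t')=e^{-\kappa t}\big(e^{\kappa(t-t')}-1\big)/\kappa.$$
So the Caputo derivatives of $z$ and $w$ with respect to $\tau$ are $e^{a\kappa t}q_a*\dot z$ and $e^{b\kappa t}q_b*\dot w$. The exponential factors cancel against $d\tau=e^{-\kappa t}dt$.

Finally, the inequality with $\sigma=0$ holds for every upper limit in $[0,T]$. Integration by parts gives it for $\sigma>0$. ∎

## 3 Differential Equation of Fractional Order

With a view to Sect. 7, we include a forcing term:
$$({}^CD^\alpha x)(t)=f(x(t))+p(t),\qquad t\ge0,\qquad x(0)=x_0.\tag{10}$$
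Here $f\in\mathcal F_\theta$, and $p$ is bounded, measurable and compactly supported. *Throughout, we assume that $p=0$ or $\alpha>1/2$.* Terms containing $p$ are omitted when $p=0$.

A solution is a continuous function satisfying $x=x_0+I^\alpha(f(x)+p)$. It exists and is unique because $f$ is globally Lipschitz [14]. We set $x(t)=x_0$ for $t<0$ and write
$$f_0=f(x_0),\qquad \Pi(s)=f_0/s+\hat p(s),\qquad \Lambda=\|f_0\|+\|p\|_{L^2}.$$
Since $m^{2-\alpha}|s|^{-2}\le\min\{|\omega|^{-\alpha},|\omega|^{-2}\}$, for all $\sigma>0$ we have
$$\int m^{2-\alpha}|s|^{-2}d\omega\le C,\qquad \int m^{2-\alpha}\big(\|f_0\|^2|s|^{-2}+\|\hat p\|^2\big)d\omega\le C\Lambda^2.\tag{11}$$

**Proposition 1.** *For all $t\ge0$ and $\ell>0$,*
$$\|x(t)-x(t-\ell)\|\le C\big(\|f_0\|\ell^\alpha+\|p\|_{L^2}\ell^{\alpha-1/2}\big).$$

*Proof.* By (6) and (8),
$$\|x-x_0\|^2\le2\big(\|f_0\|+\|p\|_{L^\infty}\big)I^\alpha\|x-x_0\|,$$
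whence $\|x(t)-x_0\|=O(t^\alpha)$. So the transform $X$ of $x-x_0$ exists for all $\sigma>0$, and the transform of $f(x)-f_0$ is $s^\alpha X-\Pi$.

Apply (8) to $x(t)$ and $x(t-\tau)$. Parseval's identity gives
$$\operatorname{Re}\int|1-e^{-s\tau}|^2\langle X,s^\alpha X-\Pi\rangle\,d\omega\le0.$$
Since $\operatorname{Re}s^\alpha\ge c|s|^\alpha$, the Cauchy–Schwarz inequality yields
$$\int|1-e^{-s\tau}|^2|s|^\alpha\|X\|^2d\omega\le C\int|1-e^{-s\tau}|^2|s|^{-\alpha}\|\Pi\|^2d\omega\le C\big(\|f_0\|^2\tau^{1+\alpha}+\|p\|_{L^2}^2\tau^\alpha\big).$$
The set of $\omega$ with $1\le\tau|s|\le2$ has measure at most $4/\tau$, and $|1-e^{-s\tau}|\ge c$ on it. Therefore,
$$\int_{1\le\tau|s|\le2}\|X\|\,d\omega\le C\big(\|f_0\|\tau^\alpha+\|p\|_{L^2}\tau^{\alpha-1/2}\big).$$
For $\tau=2^j\ell$, we have $|1-e^{-s\ell}|\le2\min\{1,2^{-j}\}$ on this set. Summing over $j\in\mathbb Z$ bounds $\int|1-e^{-s\ell}|\,\|X\|\,d\omega$ by the required quantity. It remains to use (4) and let $\sigma\to0$. ∎

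## 4 Approximating Differential Equations

**Definition 2.** A *scheme* is a finite signed Borel measure $\mu$ on $[0,\infty)$. The corresponding approximating problem is
$$\dot y(t)=f(z(t))+p(t),\qquad z(t)=x_0+\int_{[0,t]}y(t-\tau)\,\mu(d\tau),\qquad y(0)=0.\tag{12}$$
For $T\in(0,\infty]$, the *worst-case error* $E_\theta(\mu,T)$ is the supremum of $\|x(t)-z(t)\|$ over all real $t\in[0,T]$, all $f\in\mathcal F_\theta$ and all $x_0$ with $\|f(x_0)\|\le1$, where $p=0$.

Problem (12) is a Volterra equation for $z$ with the bounded kernel $\mu([0,t-\tau])$. Hence it has a unique solution, $z$ is locally Lipschitz, and $z$, $\dot z$, $\dot y$ grow at most exponentially. We denote the transform of $\dot y$ by $W$. The transform of $\dot z$ is then $\hat\mu W$.

Let $\mu^{(\ell)}$ be the scheme with the transform $\ell^{-\beta}\hat\mu(\ell s)$. The functions $\ell^\alpha x(t/\ell)$ and $\ell^\alpha z(t/\ell)$ correspond to this scheme, the right-hand side $f(\ell^{-\alpha}\,\cdot)$ and the forcing $p(t/\ell)$. Consequently,
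$$E_\theta(\mu^{(\ell)},\ell T)=\ell^\alpha E_\theta(\mu,T).\tag{13}$$

If $G$ is the transform of a probability measure, then $(1-G)^\beta$ is the transform of a scheme, by the binomial series. In particular, we can define schemes $\mu_1$ and $\nu$ by
$$\hat\mu_1(s)=(1-e^{-s})^\beta,\qquad \hat\nu(s)=\Big(\frac s{1+s}\Big)^\beta.$$
Approximation (2) corresponds to $\mu_h=\mu_1^{(h)}$. The scheme $\nu$ will be needed in Sect. 6.

Both transforms have the form $\hat\mu=s^\beta\hat\rho^{\,\beta}$, where $\rho$ is a probability density. It is uniform on $[0,1]$ for $\mu_1$ and equals $e^{-t}$ for $\nu$. In both cases,
$$|\hat\rho|\le1,\qquad |1-\hat\rho|+|1-\hat\rho^{\,\beta}|\le Cm,\qquad |\hat\mu|\le2m^\beta,\qquad |\arg\hat\mu|\le\beta\pi/2.\tag{14}$$
Moreover, $|\hat\mu|$ is bounded away from zero on each half-plane $\operatorname{Re}s\ge\sigma>0$.

For any scheme $\mu$, any $\theta\in(0,\pi/2)$ and any $\kappa\ge0$, put
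$$M(s)=\hat\mu(s)\,\hat q_a(s)\,\overline{s\,\hat q_b(s)}.$$
Then $|M|\asymp|\hat\mu|\,|s|/(\kappa+|s|)$, so $M$ is bounded. For $\kappa=0$,
$$|M|=|\hat\mu|,\qquad \arg M=\arg\hat\mu-(2\theta/\pi)\arg s.\tag{15}$$

**Lemma 2.** *Let $\theta\in(0,\pi/2)$, $\kappa\ge0$ and $\sigma_0\ge0$. Suppose that $\operatorname{Re}M$ has a positive lower bound on each half-plane $\operatorname{Re}s\ge\sigma$ with $\sigma>\sigma_0$. Then, for all $\sigma>\sigma_0$, we have $e^{-\sigma t}\dot y\in L^2(0,\infty)$ and*
$$\int\operatorname{Re}M\,\|W\|^2d\omega\le C\int\frac{|M|^2}{\operatorname{Re}M}\big(\|f_0\|^2|s|^{-2}+\|\hat p\|^2\big)d\omega.\tag{16}$$

*Proof.* Put $\psi=q_b*\frac d{dt}f(z)+q_bf_0$. This function is locally square integrable because $b<1/2$. For large $\sigma$, we have $\hat\psi=s\hat q_b(W-\hat p)$. Let $\psi_T$ and $q_{b,T}$ be the products of $\psi$ and $q_b$ with the indicator of $[0,T]$. Define
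$$W_T=\hat p+\frac{\hat\psi_T}{s\hat q_b},\qquad \Pi_T=\hat p+\frac{\hat q_{b,T}}{s\hat q_b}f_0.$$

The function $\hat\mu\hat q_a/(s\hat q_b)$ is holomorphic and bounded on each half-plane $\operatorname{Re}s\ge\sigma>0$. By causality, $q_a*\dot z$ coincides on $[0,T]$ with the function whose transform is $\hat q_a\hat\mu W_T$. The truncation of $q_b*\frac d{dt}f(z)$ to $[0,T]$ has the transform $s\hat q_b(W_T-\Pi_T)$. Thus Lemma 1 gives
$$\operatorname{Re}\int M\,\langle W_T,W_T-\Pi_T\rangle\,d\omega\le0,$$
where the scalar product is linear in its first argument. Here $\int|M|\,\|W_T\|^2d\omega<\infty$, since both $|M|$ and $|M|/|s\hat q_b|^2$ are bounded on the line of integration.

The kernel $q_b$ decreases and does not exceed $Ct^{-b}$. Splitting the integral at $t=1/|s|$ and integrating by parts, we get $|\hat q_{b,T}|\le C|s|^{b-1}$. For $\kappa>0$, also $|\hat q_{b,T}|\le\hat q_b(0)\le C\kappa^{b-1}$. Hence $|\hat q_{b,T}|\le C|\hat q_b|$, and
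$$\|\Pi_T\|\le\|\hat p\|+C\|f_0\|/|s|.$$
The Cauchy–Schwarz inequality now proves (16) with $W_T$ in place of $W$.

It follows that the family $W_T$ is bounded in $H^2(\operatorname{Re}s>\sigma)$ for each $\sigma>\sigma_0$. For large $\operatorname{Re}s$, it converges to $W$ as $T\to\infty$. By Vitali's theorem, it converges for all $\operatorname{Re}s>\sigma_0$. By Fatou's lemma, the limit belongs to these Hardy spaces and satisfies (16). The Paley–Wiener theorem and uniqueness of the Laplace transform finish the proof. ∎

The next lemma converts bounds on $W$ into bounds on the error. The weight in (16) degenerates near the zeros $2\pi ik$ of $\hat\mu_1$. Averaging with the density $\rho$ suppresses exactly these frequencies for $k\ne0$.

**Lemma 3.** *Let $\mu=\mu_1$ or $\mu=\nu$. Let $\sigma>0$ be such that $e^{-\sigma t}\dot y\in L^2(0,\infty)$, and put $J=\int m|\hat\mu|\,\|W\|^2d\omega$. Then, for all $t\ge0$ and $\ell\ge1$,*
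$$\|x(t)-z(t)\|\le C\Lambda\ell^\alpha+Ce^{\sigma t}\Big(\ell^{-\beta/2}(J+\Lambda^2)^{1/2}+\int m(\ell s)\frac{|\hat\mu|}{|s|}\|W\|\,d\omega\Big).\tag{17}$$

*Proof.* Set $z(t)=x_0$ for $t<0$ and $z_\tau(t)=z(t-\tau)$. Define
$$\bar z=\int\rho(\tau)z_\tau\,d\tau,\qquad \bar f=\int\rho(\tau)f(z_\tau)\,d\tau,\qquad e=\bar z-x.$$
Averaging the inequality $\langle z_\tau-x,f(z_\tau)-f(x)\rangle\le0$ over $\tau$, we obtain
$$\langle e,\bar f-f(x)\rangle\le-\frac12\iint\rho(\tau)\rho(\tau')\big\langle z_\tau-z_{\tau'},f(z_\tau)-f(z_{\tau'})\big\rangle\,d\tau\,d\tau'.\tag{18}$$

The transforms of $z-x_0$ and $f(z)-f_0$ are $Z=\hat\mu W/s$ and $W-\Pi$. Hence $\hat e=\hat\rho Z-X$, and the transform of $\bar f-f(x)$ equals
$$s^\alpha\hat e+R,\qquad R=\hat\rho(1-\hat\rho^{\,\beta})W+(1-\hat\rho)\Pi.$$
Note that $s^\alpha\hat e$ is square integrable in $\omega$. Since $|s|^{-\alpha}m^2|\hat\rho|^2\le m|\hat\mu|$, relations (11) and (14) give
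$$\int|s|^{-\alpha}\|R\|^2d\omega\le C(J+\Lambda^2).$$

The density $\rho$ has finite variance, so
$$\iint\rho(\tau)\rho(\tau')|e^{-s\tau}-e^{-s\tau'}|^2d\tau\,d\tau'\le Cm^2.$$
Multiply (18) by $e^{-2\sigma t}$ and integrate. Using $m^2\|Z\|\le m|\hat\mu|\,\|W\|$, (11) and (14), we get
$$\operatorname{Re}\int\langle\hat e,s^\alpha\hat e+R\rangle\,d\omega\le C\int m^2\|Z\|\,\|W-\Pi\|\,d\omega\le C(J+\Lambda^2).$$
By the Cauchy–Schwarz inequality and the bound on $R$,
$$\int|s|^\alpha\|\hat e\|^2d\omega\le C(J+\Lambda^2).\tag{19}$$

Let $A_\ell$ denote averaging over $[t-\ell,t]$, and write
$$z-x=(A_\ell x-x)+A_\ell e+(z-A_\ell\bar z).$$
The first term is at most $C\Lambda\ell^\alpha$ by Proposition 1. The multiplier of $A_\ell$ is at most $\min\{1,2/(\ell|s|)\}$ in modulus, and
$$\int\min\{1,(\ell|s|)^{-2}\}|s|^{-\alpha}d\omega\le C\ell^{-\beta}.$$
So (4) and (19) bound the second term as required. The transform of the third term is at most $Cm(\ell s)\|Z\|$ in norm, because $A_\ell\bar z$ is an average of $z_\tau$ with mean delay at most $2\ell$. Another application of (4) proves (17). ∎

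**Proposition 2.** *Let either $\mu=\mu_1$ and $\theta<\alpha\pi/2$, or $\mu=\nu$ and $\theta<\pi/2$. Then $\|x(t)-z(t)\|\le C\Lambda$ for all $t\ge0$.*

*Proof.* The classes $\mathcal F_\theta$ increase with $\theta$, so we may assume that $\theta>0$. We shall choose $\kappa>0$ so that $\operatorname{Re}M\ge c|M|$ for $\operatorname{Re}s>0$. By symmetry, it suffices to consider $\omega\ge0$.

Put $\zeta=s/\kappa$. By (9) and the product formula for the gamma function,
$$\arg M=\arg\hat\mu+\Theta-\arg s,\qquad \Theta=\arg\frac{\Gamma(a+\zeta)}{\Gamma(b+\zeta)}=\sum_{j\ge0}\big(\arg(b+j+\zeta)-\arg(a+j+\zeta)\big).$$
Since $b<a<b+1$, comparison with a telescoping series gives $0\le\Theta\le\arg s$. Hence $\arg M\le\beta\pi/2$.

For $|s|\le1$, we have $\arg\hat\rho\ge-1$, and therefore
$$\arg M\ge-\alpha\arg s-\beta\ge-\alpha\pi/2-\beta>-\pi/2.$$
For $|s|\ge1$, we use the expansion $\Gamma(a+\zeta)/\Gamma(b+\zeta)=\zeta^{a-b}(1+O(1/|\zeta|))$, which is uniform in the right half-plane. Given $\eta>0$, it shows that, for sufficiently small $\kappa$,
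$$\arg M\ge\arg\hat\mu-2b\arg s-\eta\ge\arg\hat\mu-\theta-\eta.$$
Here $\arg\hat\mu_1\ge-\beta\pi/2$ and $\arg\hat\nu\ge0$. Under either assumption on $\theta$, a small $\eta$ therefore bounds $\arg M$ below by a constant greater than $-\pi/2$.

Fix such a $\kappa$, depending only on $\alpha$ and $\theta$. Then $\operatorname{Re}M\asymp|M|\asymp m|\hat\mu|$. Lemma 2, (11) and (14) give $J\le C\Lambda^2$ for all $\sigma>0$. For $\ell=1$, the integral in (17) is at most $CJ^{1/2}$, by the Cauchy–Schwarz inequality and (11). It remains to let $\sigma\to0$. ∎

**Theorem 1.** *Let $f\in\mathcal F_\theta$, and let $x$ and $z$ be given by (1) and (2). Then, for all $h>0$ and $t\ge0$,*
$$\|x(t)-z(t)\|\le C\|f(x_0)\|\cdot\begin{cases}h^\alpha,&\theta<\alpha\pi/2,\\ h^{\alpha/4}(t+h)^{3\alpha/4},&\theta=\alpha\pi/2.\end{cases}$$

*Proof.* By scaling, we may take $h=1$. The first case is Proposition 2.

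Let $\theta=\alpha\pi/2$. Take $\kappa=0$ and put $\gamma=\cos\arg M$. By (15),
$$\arg M=\beta\arg(1-e^{-s})-\alpha\arg s.$$
Concavity of the cosine on $[-\pi/2,\pi/2]$ gives
$$\gamma\ge\beta\cos\arg(1-e^{-s})=\beta\,\frac{|1-e^{-s}|^2+1-e^{-2\sigma}}{2|1-e^{-s}|}\ge\beta\max\Big\{\frac{|1-e^{-s}|}2,\sqrt{1-e^{-2\sigma}}\Big\}.\tag{20}$$
Thus Lemma 2 applies with $\sigma_0=0$.

Put $B=|\hat\mu_1|/(\gamma|s|^2)$. For $|\omega|\le1$, the arguments of $s$ and $1-e^{-s}$ have the same sign. Hence $\gamma\ge c$ and $B\le C|s|^{-1-\alpha}$ there. For $|\omega|>1$, inequality (20) and the bound $|1-e^{-s}|\ge|\sin(\omega/2)|$ give $B\le C\omega^{-2}|\sin(\omega/2)|^{-\alpha}$. Consequently, for $\sigma\le1\le\ell$,
$$\int B\,d\omega\le C\sigma^{-\alpha},\qquad \int m(\ell s)^2B\,d\omega\le C\ell^\alpha.$$

By (16),
$$\int\gamma|\hat\mu_1|\,\|W\|^2d\omega\le C\Lambda^2\sigma^{-\alpha}.$$
Since $\gamma\ge c\sqrt\sigma$ by (20), we get $J\le C\Lambda^2\sigma^{-\alpha-1/2}$. By the Cauchy–Schwarz inequality, the integral in (17) is at most $C\Lambda(\ell/\sigma)^{\alpha/2}$. Choosing $\sigma=(1+t)^{-1}$ and $\ell=(1+t)^{1/2}$ in (17) gives the bound $C\Lambda(1+t)^{3\alpha/4}$. ∎

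## 5 Examples Beyond the Critical Angle

All our lower bounds come from two test problems, both with $p=0$ and $\|f(x_0)\|=1$. The *constant test* is $n=1$, $f\equiv1$, $x_0=0$. For it,
$$x(t)=\frac{t^\alpha}{\Gamma(1+\alpha)},\qquad z(t)=\int(t-\tau)_+\,\mu(d\tau),\qquad \hat z-\hat x=s^{-1-\alpha}\big(s^{-\beta}\hat\mu-1\big).\tag{21}$$
The *linear test* is $f(x)=-\lambda x$ on $\mathbb C$, with $\lambda\in S_\theta\setminus\{0\}$ and $x_0=1/|\lambda|$.

**Lemma 4.** *Let $\mu$ be a scheme of total variation $\|\mu\|$. Suppose that $s_1+\lambda\hat\mu(s_1)=0$, where $\lambda\in S_\theta$ and $\sigma=\operatorname{Re}s_1>0$. Then, for all finite $T>0$,*
$$E_\theta(\mu,T)\ge\frac{e^{\sigma T}}{|\lambda|\big(1+|\lambda|\,\|\mu\|/\sigma\big)}-\frac1{|\lambda|}-CT^\alpha.$$

*Proof.* In the linear test, $\dot z(t)=-\lambda\int_{[0,t]}z(t-\tau)\,\mu(d\tau)$. Multiply by $e^{-s_1t}$, integrate over $[0,T]$, and use the equation for $s_1$. This gives
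$$x_0=e^{-s_1T}z(T)-\lambda\int\mu(d\tau)\int_{(T-\tau)_+}^Te^{-s_1(t+\tau)}z(t)\,dt.$$
In the last integral, $t+\tau\ge T$. Hence
$$|x_0|\le e^{-\sigma T}\big(1+|\lambda|\,\|\mu\|/\sigma\big)\max_{[0,T]}|z|.$$
On the other hand, $|x(t)|\le|x_0|+CT^\alpha$ on $[0,T]$ by Proposition 1. ∎

Let $\theta>\alpha\pi/2$. Then we can fix $\vartheta\in(0,\pi/2)$ with $\beta\vartheta>\pi/2-\theta$, so that $-ie^{i\beta\vartheta}$ is an interior point of $S_\theta$. Therefore, there is $\eta\in(0,1/2)$, depending only on $\alpha$ and $\theta$, with the following property. If $s_0=re^{-i\vartheta}$ with $r>0$, $\operatorname{Re}s_1>0$, and
$$|s_0^{-\beta}\hat\mu(s_1)-1|\le\eta,\qquad|\arg s_1-\pi/2|\le\eta,\tag{22}$$
then $\lambda=-s_1/\hat\mu(s_1)\in S_\theta$, and Lemma 4 applies.

**Theorem 2.** *Let $\alpha\pi/2<\theta\le\pi/2$.*

*(i) If $T/h\ge C$, then $E_\theta(\mu_h,T)\ge h^\alpha e^{cT/h}$.*

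*(ii) If a scheme $\mu$ is concentrated on a finite or countable set, then $E_\theta(\mu,\infty)=\infty$.*

*Proof.* (i) Take $\mu=\mu_1$ and $s_1=s_0+2\pi i$. Then $\hat\mu_1(s_1)=(1-e^{-s_0})^\beta$, so (22) holds for sufficiently small $r$. By Lemma 4, $E_\theta(\mu_1,T)\ge e^{cT}$ for large $T$. Now apply (13).

(ii) Suppose that $\varepsilon=E_\theta(\mu,\infty)<\infty$. By (21),
$$|s_0^{-\beta}\hat\mu(s_0)-1|\le\varepsilon r^\alpha/\cos\vartheta.$$
Fix $r$ so that the right-hand side is at most $\eta/2$. The function $\omega\mapsto\hat\mu(s_0+i\omega)$ is an absolutely convergent sum of exponentials, so it is almost periodic. Hence it returns to within $\eta r^\beta/2$ of $\hat\mu(s_0)$ for arbitrarily large $\omega>0$. For such a large $\omega$, the point $s_1=s_0+i\omega$ satisfies (22). Letting $T\to\infty$ in Lemma 4 gives a contradiction. ∎

The example in (i) is a planar linear system whose Lipschitz constant is of order $h^{-\alpha}$. It depends on $h$, so there is no conflict with [3].

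## 6 Optimal Approximation with Equidistant Delays

For $N\ge2$, let $\mathcal E_N(\theta)$ be the infimum of $E_\theta(\mu,1)$ over all schemes concentrated on $\{0,1/N,\dots,1\}$. In other words, we optimize the real weights $c_j$, independent of $f$ and $x_0$, in
$$z(t)=x_0+\sum_{0\le j\le Nt}c_j\,y(t-j/N).$$

We first discretize the scheme $\nu$. For $d>0$, put
$$\chi_d(s)=\frac{1-e^{-sd}}d,\qquad \hat\nu_d(s)=\Big(1-\frac1{1+\chi_d(s)}\Big)^\beta.$$
The function $1/(1+\chi_d)$ is the transform of a geometric distribution. So $\nu_d$ is a scheme concentrated on the multiples of $d$. We also put $\chi_0(s)=s$ and $\nu_0=\nu$.

**Lemma 5.** *Let $\theta\in(0,\pi/2)$. There is $\sigma_0\ge2$, depending only on $\alpha$ and $\theta$, such that*
$$E_\theta(\nu_d,T)\le C\big(1+d^{1/4}e^{2\sigma_0T}\big),\qquad 0<d\le1/\sigma_0,\quad T>0.$$

*Proof.* If $\operatorname{Re}s\ge\sigma_0$ and $0\le d\le1/\sigma_0$, then $\operatorname{Re}\chi_d\ge\sigma_0/2$. Hence we can fix $\sigma_0\ge2$ so that, for all these $s$ and $d$,
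$$1/2\le|\hat\nu_d|\le2,\qquad|\arg\hat\nu_d|\le(\pi/2-\theta)/2.$$
By (15), for $\kappa=0$ we have $\operatorname{Re}M\ge c$ there.

Let $\|f_0\|\le1$, and let $z_d$ and $W_d$ correspond to $\nu_d$. From now on, $\sigma=2\sigma_0$. Lemma 2 gives $\int\|W_d\|^2d\omega\le C$, including the case $d=0$. For $e=z_d-z_0$, we have $s\hat e=\hat\nu_dW_d-\hat\nu W_0$. Therefore,
$$\int\|s\hat e\|^2d\omega\le C,\qquad W_d-W_0=\frac s{\hat\nu}\,\hat e+\Big(1-\frac{\hat\nu_d}{\hat\nu}\Big)W_d.$$

Since $|\chi_d-s|\le d|s|^2/2$, we have
$$|\hat\nu_d-\hat\nu|\le C\Big|\frac1{1+\chi_d}-\frac1{1+s}\Big|\le Cd|s|.$$
The number $s/\hat\nu=s^\alpha(1+s)^\beta$ has modulus at least $|s|$, and its argument is at most $|\arg s|$ in absolute value. So its real part is at least $\sigma$. Applying (8) to $z_d$ and $z_0$, we get
$$\sigma\int\|\hat e\|^2d\omega\le Cd\int\|s\hat e\|\,\|W_d\|\,d\omega\le Cd.$$
Splitting the integral at $|\omega|=d^{-1/2}$ now gives $\int\|\hat e\|\,d\omega\le Cd^{1/4}$. The lemma follows from (4) and Proposition 2. ∎

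**Theorem 3.** *Relations (3) hold for all $N\ge2$. At the critical angle,*
$$cN^{-\alpha}\le\mathcal E_N(\alpha\pi/2)\le CN^{-\alpha/4}.$$

*Proof.* The part of a scheme in $[1,\infty)$ does not affect $z$ on $[0,1]$, because $y(0)=0$. We may therefore change this part freely.

*Upper bounds.* For $\theta\le\alpha\pi/2$, use Theorem 1. For $\theta=\pi/2$, take $\mu=0$ and use Proposition 1. In the remaining case, apply Lemma 5 with
$$T=\frac{\ln N}{16\sigma_0},\qquad d=\frac TN.$$
Then $d\le1/\sigma_0$ and $d^{1/4}e^{2\sigma_0T}=T^{1/4}N^{-1/8}\le C$. The scheme $\nu_d^{(1/T)}$ is concentrated on the multiples of $1/N$. By (13), its error on $[0,1]$ is at most $CT^{-\alpha}\le C(\ln N)^{-\alpha}$.

*The power lower bound.* Suppose that $\mu$ vanishes on $(0,\tau)$, where $\tau\le1$. In the constant test, $z(\tau)=2z(\tau/2)$, whereas
$$2x(\tau/2)-x(\tau)=\frac{(2^\beta-1)\tau^\alpha}{\Gamma(1+\alpha)}.$$
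Hence, for every $\theta$,
$$E_\theta(\mu,1)\ge c\tau^\alpha.\tag{23}$$
Taking $\tau=1/N$ gives $\mathcal E_N(\theta)\ge cN^{-\alpha}$.

*The logarithmic lower bound.* Let $\theta>\alpha\pi/2$. By (23), it suffices to consider large $N$. Suppose that weights $c_0,\dots,c_N$ give an error $\varepsilon\le\varepsilon_0(\ln N)^{-\alpha}\le1$, where $\varepsilon_0$ is a small constant to be chosen. Change $c_N$ so that $\sum_jc_j=0$.

In the constant test, $z$ is then piecewise linear and is constant for $t\ge1$. So
$$|z(t)|\le3,\qquad|z(t)-x(t)|\le\varepsilon+(t-1)_+,\qquad t\ge0.$$
Each $c_j$ is $N$ times a second difference of $z$ with the step $1/N$. Hence $|c_j|\le12N$ and $\|\mu\|\le24N^2$.

Choose $s_0=re^{-i\vartheta}$ with $\sigma=r\cos\vartheta=5\ln N$, and put $s_1=s_0+2\pi iN$. Then $\hat\mu(s_1)=\hat\mu(s_0)$. By (21),
$$|s_0^{-\beta}\hat\mu(s_1)-1|\le r^{1+\alpha}\Big(\frac\varepsilon\sigma+\frac{e^{-\sigma}}{\sigma^2}\Big)\le C\varepsilon_0+CN^{-5}.$$
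So (22) holds if $\varepsilon_0$ is small and $N$ is large. Moreover, $|\lambda|\asymp N(\ln N)^{-\beta}$, and thus $1\le|\lambda|\le N$ for large $N$. Lemma 4 gives
$$\varepsilon\ge\frac{N^5}{N(1+24N^3)}-C\ge\frac N{25}-C.$$
For large $N$, this contradicts $\varepsilon\le1$.

*The case $\theta=\pi/2$.* Suppose that $c_j\ne0$ for some $j$ with $0<j<N/2$, and take the least such $j$. Use the linear test with $\lambda=-ir$, where $r>0$. Write $z(t)=r^{-1}e^{irc_0t}\zeta(t)$ and $\tilde c_k=c_ke^{-irc_0k/N}$. Then
$$\dot\zeta(t)=ir\sum_{j\le k\le Nt}\tilde c_k\,\zeta(t-k/N),\qquad\zeta(0)=1.$$
For $t\le\min\{1,3j/N\}$, successive integration gives
$$\zeta(t)=1+ir\sum_{k\ge j}\tilde c_k\Big(t-\frac kN\Big)_+-\frac{r^2}2\sum_{k,l\ge j}\tilde c_k\tilde c_l\Big(t-\frac{k+l}N\Big)_+^2.$$
At $t=(2j+1)/N$, only the term $k=l=j$ survives in the double sum. Hence $|z(t)|=rc_j^2/(2N^2)+O(1)$ as $r\to\infty$, while $x(t)$ stays bounded by Proposition 1.

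Thus every scheme on the grid with a finite error vanishes on $(0,1/2)$. By (23), its error is at least $c$. ∎

## 7 Conflict-Controlled System and Mutual Aiming

Fix $n\in\mathbb N$, $T>0$, $R_0>0$ and compact subsets $P$, $Q$ of Euclidean spaces. Consider on $[0,T]$ the system
$$({}^CD^\alpha x)(t)=f(x(t))+g(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\tag{24}$$
and its approximation
$$\dot y(t)=f(z(t))+g(t,z(t),\tilde u(t),\tilde v(t)),\qquad y(0)=0,\tag{25}$$
where $z$ is formed from $y$ as in (2). The functions $u,\tilde u$ with values in $P$ and $v,\tilde v$ with values in $Q$ are measurable.

We assume that $g$ is continuous and bounded, and that it is Lipschitz in $x$ on bounded sets, uniformly in the other variables. We also assume the Isaacs condition:
$$H(t,x,e):=\min_{u\in P}\max_{v\in Q}\langle e,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle e,g(t,x,u,v)\rangle.$$

Let $\{\tau_j\}$ be a partition of $[0,T]$, and put $e_j=x(\tau_j)-z(\tau_j)$. On $[\tau_j,\tau_{j+1})$, the mutual aiming procedure of [3] uses the constant controls
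$$u_j\in\operatorname*{argmin}_{u\in P}\max_{v\in Q}\langle e_j,g(\tau_j,x(\tau_j),u,v)\rangle,\qquad \tilde v_j\in\operatorname*{argmax}_{v\in Q}\min_{u\in P}\langle e_j,g(\tau_j,z(\tau_j),u,v)\rangle.\tag{26}$$
The term $f$ is absent from (26) because it does not depend on the controls.

**Theorem 4.** *Let $\alpha>1/2$, $\theta<\alpha\pi/2$, and let $g$ be as above. For every $\varepsilon>0$, there are $h_*>0$ and $\delta_*>0$ with the following property. Let $f:\mathbb R^n\to\mathbb R^n$ belong to $\mathcal F_\theta$, and let $\|x_0\|\le R_0$ and $\|f(x_0)\|\le R_0$. If $h\le h_*$ and the partition has diameter $\delta\le\delta_*$, then procedure (26) ensures*
$$\|x(t)-z(t)\|\le\varepsilon,\qquad t\in[0,T],$$
*for all $v(\cdot)$ and $\tilde u(\cdot)$.*

*Proof.* Here the constants may also depend on $g$, $T$ and $R_0$. The symbol $o(1)$ refers to $h,\delta\to0$ and is uniform in $f$, $x_0$, $t$ and the controls.

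Put $p(t)=g(t,z(t),\tilde u(t),\tilde v(t))$ on $[0,T]$ and $p(t)=0$ afterwards. Let $x^*$ solve (10) with this forcing. By Proposition 2 and scaling,
$$\|x^*(t)-z(t)\|\le C\big(h^\alpha\|f_0\|+h^{\alpha-1/2}\|p\|_{L^2}\big)=o(1).\tag{27}$$
The motion $x$ also solves an equation of the form (10) with a uniformly bounded forcing. By Proposition 1, $x$ and $x^*$ are uniformly Hölder on $[0,T]$ with the exponent $\alpha-1/2$. Hence, for $h\le1$, the functions $x$, $x^*$ and $z$ stay in a fixed ball. Let $L$ be a Lipschitz constant of $g$ in $x$ on this ball.

The rest follows the argument of [3]. Put $e=x-x^*$. By (8),
$$\langle e,{}^CD^\alpha e\rangle\le\big\langle e,g(t,x,u,v)-g(t,z,\tilde u,\tilde v)\big\rangle.$$
For $t\in[\tau_j,\tau_{j+1})$, the differences $x(t)-x(\tau_j)$, $z(t)-z(\tau_j)$ and $e(t)-e_j$ are $o(1)$. By uniform continuity of $g$ on the ball, (26) and the Isaacs condition, the right-hand side is at most
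$$H(\tau_j,x(\tau_j),e_j)-H(\tau_j,z(\tau_j),e_j)+o(1)\le L\|e_j\|^2+o(1)\le L\|e(t)\|^2+o(1).$$
Now (6) gives $\|e\|^2\le2L\,I^\alpha\|e\|^2+o(1)$. By the fractional Gronwall inequality [2, Lemma 6.19], $e=o(1)$ on $[0,T]$. Together with (27), this proves the theorem. ∎

For $\theta>\alpha\pi/2$, the conclusion of Theorem 4 fails for every $\alpha\in(0,1)$, already with $n=2$ and $g=0$. Indeed, take the linear example from Theorem 2(i), whose initial value is of order $h^\alpha$, and multiply that value by $R_0$.

## 8 Conclusion

For autonomous sectorial right-hand sides with normalized initial data, the Lipschitz constant can be removed from the approximation theorem of [3] exactly up to the angle $\alpha\pi/2$. Below this angle, the Grünwald–Letnikov weights are optimal in order among schemes with equidistant delays, and their error does not grow with time. Between this angle and $\pi/2$, they diverge in the worst case, and the best scalar weights converge only logarithmically. On the whole dissipative class $\mathcal F_{\pi/2}$, no such weights give uniform convergence.

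Three questions are not settled here:

1. At $\theta=\alpha\pi/2$, we prove convergence but do not determine its exact order.
2. For arbitrarily placed delays, we prove the barrier only on the half-line. The logarithmic lower bound on a finite interval uses the uniform grid.
3. For $\alpha\le1/2$, we do not know whether mutual aiming is uniform below the critical angle.

## References

[1] S. G. Samko, A. A. Kilbas, O. I. Marichev, *Fractional Integrals and Derivatives. Theory and Applications*, Gordon and Breach, 1993.

[2] K. Diethelm, *The Analysis of Fractional Differential Equations*, Springer, 2010.

[3] M. I. Gomoyunov, Approximation of fractional order conflict-controlled systems, arXiv:1805.10838 (2018).

[4] M. I. Gomoyunov, Solution to zero-sum differential game with fractional dynamics via approximations, arXiv:1902.02951 (2019).

[5] E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II. Stiff and Differential-Algebraic Problems*, Springer, 1996.

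[6] C. Lubich, A stability analysis of convolution quadratures for Abel–Volterra integral equations, *IMA J. Numer. Anal.* **6**, 87–101 (1986).

[7] L. Li, J.-G. Liu, A discretization of Caputo derivatives with application to time fractional SDEs and gradient flows, arXiv:1901.03159 (2019).

[8] W. Li, A. J. Salgado, Time fractional gradient flows: theory and numerics, arXiv:2101.00541 (2021).

[9] R. Datko, J. Lagnese, M. P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, *SIAM J. Control Optim.* **24**, 152–156 (1986).

[10] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* **6**, 89–108 (1968).

[11] C. Chen, D. Zhao, W. Chen, S. Z. Khong, L. Qiu, Phase of nonlinear systems, arXiv:2012.00692 (2020).

[12] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, *Comm. Partial Differential Equations* **32**, 1245–1260 (2007).

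[13] M. G. Crandall, L. C. Evans, On the relation of the operator $\partial/\partial s+\partial/\partial\tau$ to evolution governed by accretive operators, *Israel J. Math.* **21**, 261–278 (1975).

[14] M. I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, *Fract. Calc. Appl. Anal.* **21**, 1238–1261 (2018); arXiv:1710.07003.
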